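\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\ox}{\otimes}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\conf}{C_{\rm conf}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{Unitary interactions with almost no classical capacity for conferencing encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender and a helper, who controls the initial state of the environment, feed the two inputs of a unitary interaction. They may confer but share no entanglement. We show that for infinitely many $d$ there is a unitary, with both inputs and both outputs of dimension $d$, whose classical capacity in this model is $O(\log\log d)$. The bound is on the regularized capacity: for every $n$, the $n$-th tensor power of the unitary creates $n(\log d-O(\log\log d))$ ebits from every state that is a product between sender and helper. The complex conjugate unitary is equally poor, yet the two together have the maximal conferencing capacity $2\log d$, and almost as much with a passive helper. A second family of unitaries has conferencing capacity $\log d-O(\log\log d)$, although either party can send only $O(\log\log d)$ bits when the other is passive. This answers a question of Karumanchi, Mancini, Winter and Yang. If the receiver's dimension is fixed and the others may grow, the conferencing capacity can be arbitrarily small. The main tool is a bipartite observable with outcomes $\pm1$ whose $n$-th tensor power has expectation at most $2^{-n}$ in modulus on all product states. Its analysis uses the polynomial Freiman--Ruzsa theorem.
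\end{abstract}

\section{Introduction}

Noise arises when the carrier of information interacts unitarily with an environment that is afterwards lost. Karumanchi, Mancini, Winter and Yang~\cite{KMWY14,KMWY16} asked how much of this noise can be removed by a helper, Helen, who prepares the environment for the benefit of the sender Alice and the receiver Bob. A \emph{passive} helper prepares a state that does not depend on the message. A \emph{conferencing} helper knows the message and encodes it together with Alice. In the latter model the two control the entire input of a unitary, and their only handicap is that they cannot be entangled with each other. How large can this handicap be?

Suppose all four systems have dimension $d$. It is shown in~\cite{KMWY16} that the conferencing capacity $\conf$ is always positive, and equals $\log d$ for $d=2$. A random unitary entangles every product state almost maximally~\cite{CJKZ}, so it carries only $O(1)$ bits if no entanglement is allowed across channel uses. But such entanglement can change everything: by the conjugate-pair argument of~\cite{HW08}, two such unitaries can be noiseless together~\cite{KMWY16}. The computation of the regularized capacities was left as an open problem. Later work treated non-convexity~\cite{ES16} and Gaussian interactions~\cite{OMW21}. To our knowledge, it was not known whether $\conf<\log d$ for even one unitary.

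We show that almost all of the capacity can be lost. For infinitely many $d$ we construct unitaries $U$ and $U'$, with all four dimensions equal to $d$, such that
\begin{align}
\conf(U)=\conf(\bar U)&=O(\log\log d), & \conf(U\ox\bar U)&=2\log d, \label{eq:intro1}\\
C_H^A(U'),\ C_A^H(U')&=O(\log\log d), & \conf(U')&\geq\log d-O(\log\log d). \label{eq:intro2}
\end{align}
Here $\bar U$ is the complex conjugate, $C_H^A$ is Alice's capacity when Helen is passive, and $C_A^H$ is Helen's when Alice is passive. By Eq.~(\ref{eq:intro1}), the regularized capacity violates additivity by nearly its whole range. The same pair does this for $C_H^A$, for which a factor of two was obtained in~\cite{KMWY16}. Unitaries with both passive capacities small and $\conf$ large were asked for in the conclusions of~\cite{KMWY16}. They were there considered impossible in equal dimensions, because of an uncertainty relation. That relation, however, only takes effect when one of the passive capacities is $O(d^{-2})$, and Eq.~(\ref{eq:intro2}) shows that the separation does occur on the scale of $\log d$.

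The difficulty is that a proof must control all tensor powers of $U$ while distinguishing $U\ox U$ from $U\ox\bar U$. Guo, Yao and Zhou~\cite{GYZ} recently proved that a test passed by product states with probability at most $p$ is passed $n$ times in parallel with probability at most $p^{n/2}$. The exponent $1/2$ is optimal in general, because of conjugate pairs. Bounds of this kind cannot suffice here, since every real unitary has $\conf=\log d$ (Theorem~\ref{thm:pair}). We construct projective measurements with $2^t$ outcomes for which \emph{every} string of $n$ outcomes has probability at most $((1+\delta)2^{-t})^n$ on product states. Such a measurement supplies randomness that Alice and Helen can hardly influence, and the randomness is used to scramble Bob's output. The closest results on regularized quantities that we know of are the non-additivity of the regularized relative entropy of entanglement, obtained by Sen, Lami and Rubboli using cubic Weyl states, and that of the entanglement cost, obtained by Wang (both as reported in~\cite[Sec.~1.5]{GYZ}). They concern states, and are not used here.

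Section~II fixes the notation and recalls the models. In Section~III we construct the measurement. Section~IV contains the unitaries of small conferencing capacity and their super-additivity, and Section~V separates passive from conferencing helpers. An exponential sum estimate needed in Section~III is proved in the Appendix.

\section{Notation and models}

All Hilbert spaces are finite dimensional, and $|A|$ is the dimension of $A$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The symbols $S$, $H$, $I$ and $D(\cdot\|\cdot)$ denote von Neumann entropy, Shannon entropy, mutual information and relative entropy, all to base $2$. Their standard properties~\cite{Wilde} are used freely. Constants implied by $O(\cdot)$ are absolute, and in particular independent of the block length. An operator indexed by a string is the tensor product of the operators indexed by its letters.

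A \emph{gate} is a unitary $U:A\ox E\to B\ox F$. Alice holds $A$, Helen holds $E$, Bob receives $B$, and $F$ is lost. For $n$ uses, a \emph{product state} always means a state $\alpha^{A^n}\ox\eta^{E^n}$, with $\alpha$ and $\eta$ arbitrarily entangled across the uses.

\begin{lemma}[Karumanchi/Mancini/Winter/Yang~\cite{KMWY16}]
\label{lem:capacities}
The capacity $\conf(U)$ equals $\sup_n\max\frac1n I(X:B^n)$, where the maximum is over ensembles $\{p_m,\alpha_m\ox\eta_m\}$ of product inputs to $U^{\ox n}$, and $X$ records $m$. The capacity $C_H^A(U)$ is given by the same formula with $\eta_m$ independent of $m$, and $C_A^H(U)$ with $\alpha_m$ independent of $m$.
\end{lemma}

Let $S_{\min}(U)$ be the least entropy of Bob's output over product inputs. Then
\begin{equation}
\label{eq:smin}
\max\{C_H^A(U),C_A^H(U)\}\leq\conf(U)\leq\log|B|-\inf_n\tfrac1n S_{\min}(U^{\ox n}).
\end{equation}
All these quantities are the same for $U$ and for its entrywise conjugate $\bar U$. We also write $Q_H(U)$ for Alice's quantum capacity with a passive helper~\cite{KMWY14}. It is at least the coherent information of any channel obtained by fixing Helen's state.

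For an operator $T:A\ox E\to A'\ox E'$, the \emph{product norm} is
\begin{equation}
\nu(T):=\max\bigl|(\bra{\alpha'}\ox\bra{\eta'})\,T\,(\ket{\alpha}\ox\ket{\eta})\bigr|
=\max\bigl\|\bra{\eta'}T\ket{\eta}\bigr\|,
\end{equation}
where the maxima are over unit vectors. In tensor products, systems are grouped by party. A \emph{wire} is a partial isometry from an additional input of one party to an additional output of the same or the other party. Tensoring with a wire does not increase $\nu$. Indeed, for a wire from Helen to Alice, expand $\ket\eta=\sum_i\ket{\eta_i}\ket i$ and $\ket{\alpha'}=\sum_i\ket{\alpha'_i}\ket i$ in bases adapted to the wire. The matrix element is then at most $\nu(T)\sum_i\|\eta_i\|\|\alpha'_i\|\leq\nu(T)$. The other cases are identical.

Let $q$ be a power of $7$, let $\tr:\F_q\to\F_7$ be the field trace, and put $e(x)=\exp(2\pi i\tr(x)/7)$. The \emph{Weyl operators} on $\CC^q$ are $W(a,b)\ket x=e(bx)\ket{x+a}$, for $a,b\in\F_q$. They form an orthogonal operator basis, and
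\begin{equation}
\label{eq:weyl}
W(a,b)W(a',b')=e(a'b-ab')\,W(a',b')W(a,b).
\end{equation}
We shall use two families indexed by $x\in\F_q$,
\begin{equation}
W_x:=W(x,x^2),\qquad R_x:=W(x,x^3)\ox W(x^2,x^4).
\end{equation}
The next lemma is the small-bias argument of~\cite{AS04}, applied to tensor powers (cf.~\cite{FG17}).

\begin{lemma}
\label{lem:purity}
For every $m\geq0$ and every $\rho\geq0$ with $\Tr\rho\leq1$ on the relevant space,
\begin{equation}
\Bigl\|\sum_{x\in\F_q^m}W_x\rho W_x^\dag\Bigr\|_2^2\leq(2q)^m,\qquad
\Bigl\|\sum_{x\in\F_q^m}R_x^\dag\rho R_x\Bigr\|_2^2\leq(10q)^m\|\rho\|_2 .
\end{equation}
\end{lemma}

\begin{pf}
For $m=1$ both maps are diagonal in the Weyl basis. The eigenvalue on the identity is $q$. Every other eigenvalue is $\sum_xe(g(x))$ for a non-constant polynomial $g$ of degree at most $2$, respectively $4$. Weil's bound $|\sum_xe(g(x))|\leq(\deg g-1)\sqrt q$, valid for degrees prime to $q$~\cite[Thm.~5.38]{LN}, shows that its squared modulus is at most $q$, respectively $9q$.

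For $J\subseteq\{1,\dots,m\}$, let $\rho_J$ collect the terms in the Weyl expansion of $\rho$ that are non-trivial exactly on the factors in $J$. Each $\rho_J$ is an orthogonal component both of $\rho$ and of $\Tr_{J^c}\rho$ tensored with the maximally mixed state. In the first case this gives $\|\rho_J\|_2^2\leq q^{-|J^c|}$, and the squared norm is at most $\sum_Jq^{|J|}q^{2|J^c|}q^{-|J^c|}=(2q)^m$. In the second case
\[
\|\rho_J\|_2^2\leq\min\{\|\rho\|_2^2,\,q^{-2|J^c|}\}\leq\|\rho\|_2\,q^{-|J^c|},
\]
and the squared norm is at most $\|\rho\|_2\sum_J(9q)^{|J|}q^{|J^c|}=(10q)^m\|\rho\|_2$.
\end{pf}

\section{A measurement that product states can hardly bias}

In this Section we prove the following statement, on which all our upper bounds on capacities rest.

\begin{theorem}
\label{thm:xor}
There is a Hermitian unitary $M$ on a finite dimensional bipartite system such that
\begin{equation}
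\nu(M^{\ox n})\leq2^{-n}\qquad\text{for all }n.
\end{equation}
\end{theorem}

By contrast, $\nu(M\ox\bar M)=1$ for every unitary $M$, since $M\ox\bar M$ fixes a product of two local maximally entangled states.

Let $q=7^r$ with $r$ odd, so that $-1$ is not a square in $\F_q$. For $x=(a,b)\in\F_q^2$ put $P_x=W(a,b)$ and $R_x=R_a\ox R_b$, and let $\ket{\Phi_x}=q^{-1/2}\sum_z\ket z\ox P_x\ket z$ be the Bell basis. Take $A=CC'$ with $|C|=|E|=q$, $|C'|=|E'|=q^4$ and $|A'|=q^2$. We define the unitary
\begin{equation}
\label{eq:T}
T:=\sum_{x\in\F_q^2}\ket x^{A'}\bra{\Phi_x}^{CE}\ox R_x^{C'\to E'} .
\end{equation}
It reads a Bell label $x$ coherently, and applies a Weyl operator that depends polynomially on $x$. The use of a polynomial encoding to pass a square-root barrier is in the spirit of Bourgain's two-source extractor~\cite{Bourgain}.

\subsection{Tensor powers of $T$}

Lemma~\ref{lem:purity} alone gives $\nu(T^{\ox n})^2\leq10^n$, for every $q$. We will see that values not far below this can only come from large Weyl coefficients of Helen's state, and that most of these lie on few affine subspaces. This step follows the use of additive combinatorics in stabilizer testing~\cite{AD24}. On an affine subspace, the operators $R_x$ are too far from commuting to contribute.

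\begin{lemma}[Balog/Szemer\'edi/Gowers, see~{\cite[Sec.~2.5]{TV}}; Gowers/Green/Manners/Tao~{\cite[Thm.~1.1]{GGMT}}]
\label{lem:pfr}
There is an absolute constant $c_0$ with the following property. Let $0<\gamma\leq\frac12$, and let $\Sigma$ be a non-empty subset of a finite vector space over $\F_7$ with at least $\gamma|\Sigma|^3$ solutions of $x_1+x_2=x_3+x_4$. Then some coset of a subspace of size at most $|\Sigma|$ contains at least $\gamma^{c_0}|\Sigma|$ elements of $\Sigma$.
\end{lemma}

Here the first cited theorem gives $\Sigma'\subseteq\Sigma$ with $|\Sigma'|\geq\gamma^{O(1)}|\Sigma|$ and $|\Sigma'+\Sigma'|\leq\gamma^{-O(1)}|\Sigma'|$. The second covers $\Sigma'$ by $\gamma^{-O(1)}$ cosets of a subspace of size at most $|\Sigma'|$. The polynomial dependence is essential, as $\gamma$ will be exponentially small in $n$.

\begin{lemma}
\label{lem:coset}
Let $q=7^r$ with $r$ odd, let $L\subseteq\F_q^{2n}$ be an $\F_7$-subspace of size $q^n$, and let $K,K'$ be cosets of $L$. Then every unit vector $\ket\phi$ satisfies
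\begin{equation}
\sum_{x\in K,\ x'\in K'}\bigl|\bra\phi R_xR_{x'}^\dag\ket\phi\bigr|^2\leq q^{2n}(5/7)^{rn/384}.
\end{equation}
\end{lemma}

Lemma~\ref{lem:coset} is proved in the Appendix. It is the only step that distinguishes $T\ox T$ from $T\ox\bar T$.

\begin{lemma}
\label{lem:pure}
For every $0<\epsilon\leq1$ there is an odd $r$ such that $\nu(T^{\ox n})\leq\epsilon^n$ for all $n$.
\end{lemma}

\begin{pf}
Let $n\geq1$. Fix unit vectors $\ket\eta\in E^n$ and $\ket\phi\in E'^n$, and put $Z=\bra\phi T^{\ox n}\ket\eta$. By Eq.~(\ref{eq:T}), the matrix $ZZ^\dag$, indexed by $\F_q^{2n}$, has entries of modulus
\begin{equation}
q^{-n}\,|\chi(x-x')|\,|g(x,x')|,\qquad
\chi(x):=\bra\eta P_x\ket\eta,\quad g(x,x'):=\bra\phi R_xR_{x'}^\dag\ket\phi .
\end{equation}
We have $|\chi|,|g|\leq1$ and $\sum_x|\chi(x)|^2=q^n$. Lemma~\ref{lem:purity} with $m=2n$ gives $\sum_{x,x'}|g(x,x')|^2\leq(10q)^{2n}$.

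Put $\theta=(\epsilon^2/30)^n$ and $\Sigma=\{x:|\chi(x)|>\theta\}$, so that $|\Sigma|\leq\theta^{-2}q^n$. Consider any $\Sigma'\subseteq\Sigma$ of size $\lceil\theta q^n\rceil$, and let $\mathcal E$ be the number of solutions of $x_1+x_2=x_3+x_4$ in $\Sigma'$. For suitable phases $c_x$, the operator $O=\sum_{x\in\Sigma'}c_xP_x$ has $\bra\eta O\ket\eta\geq\theta|\Sigma'|$. Hence
\begin{equation}
\theta^4|\Sigma'|^4\leq\Tr(O^\dag O)^2\leq q^n\mathcal E,
\end{equation}
and so $\mathcal E\geq\theta^5|\Sigma'|^3$. By Lemma~\ref{lem:pfr}, at least $\theta^{5c_0+1}q^n$ elements of $\Sigma'$ lie in a coset of a subspace, which we may enlarge to have size exactly $q^n$. We remove these elements from $\Sigma$ and repeat as long as more than $\theta q^n$ remain. This partitions $\Sigma$ into a remainder of size at most $\theta q^n$, and at most $\theta^{-5c_0-3}$ pieces, each inside a coset of a subspace of size $q^n$.

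Now split $ZZ^\dag$ into a sum of matrices according to the location of $x-x'$.
\begin{enumerate}
\item The part with $x-x'\notin\Sigma$ has Hilbert--Schmidt norm at most $q^{-n}\theta(10q)^n=10^n\theta$.
\item The part belonging to the remainder has at most $\theta q^n$ non-zero entries in each row and column, each at most $q^{-n}$ in modulus. Its norm is at most $\theta$.
\item Divide the part belonging to a piece inside $a+L$ into blocks indexed by the cosets of $L$. Each block row and block column has at most one non-zero block. By Lemma~\ref{lem:coset}, each block has Hilbert--Schmidt norm at most $(5/7)^{rn/768}$, which therefore bounds the norm of this part.
\end{enumerate}
Altogether,
\begin{equation}
\|Z\|^2\leq10^n\theta+\theta+\Bigl[(30/\epsilon^2)^{5c_0+3}(5/7)^{r/768}\Bigr]^n .
\end{equation}
If $r$ is large enough in terms of $\epsilon$ alone, each term is at most $(\epsilon^2/3)^n$.
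\end{pf}

\subsection{Mixed powers of $T$ and $T^\dag$}

To obtain a Hermitian operator we must allow $T$ and $T^\dag$ to occur together. The next proof shows that Helen gains little by entangling these two kinds of uses.

\begin{lemma}
\label{lem:mixed}
Let $r$ be given by Lemma~\ref{lem:pure} for $\epsilon=10^{-22}$. Then $\nu\bigl(T^{\ox n_1}\ox(T^\dag)^{\ox n_2}\bigr)\leq4^{-n}$ whenever $n=n_1+n_2\geq1$.
\end{lemma}

\begin{pf}
Let $\ket\eta=\sum\eta_{uv}\ket u\ket v\in E^{n_1}E'^{n_2}$ and $\ket\phi=\sum\phi_{uv}\ket u\ket v\in E'^{n_1}E^{n_2}$ have norm at most $1$. Define the matrices $\hat\eta=\sum\eta_{uv}\ket v\bra u$ and $\hat\phi=\sum\overline{\phi_{uv}}\ket v\bra u$. Inserting Eq.~(\ref{eq:T}), and up to the order of tensor factors,
\begin{equation}
Z(\eta,\phi):=\bra\phi T^{\ox n_1}\ox(T^\dag)^{\ox n_2}\ket\eta
=q^{-n/2}\sum_{x,y}\ket x\bra y\ox Z_{xy},\qquad
Z_{xy}=R_y^\dag\hat\eta\bar P_x\ox P_y^{\sf T}\hat\phi R_x,
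\end{equation}
where $x\in\F_q^{2n_1}$ and $y\in\F_q^{2n_2}$. Thus
\begin{equation}
\|Z\|^4\leq\Tr(Z^\dag Z)^2=q^{-2n}\sum_{x,x',y,y'}\Tr\bigl[Z_{xy}^\dag Z_{xy'}Z_{x'y'}^\dag Z_{x'y}\bigr].
\end{equation}
Each trace is a product of two traces of the form $\Tr[OVO^\dag V^\dag]$ with $V$ unitary. In the first, $O=\hat\eta^\dag R_yR_{y'}^\dag\hat\eta$, and in the second, $O=\hat\phi R_xR_{x'}^\dag\hat\phi^\dag$. We bound each by $\|O\|_2^2$. With $\rho=\hat\eta\hat\eta^\dag$ and $\rho'=\hat\phi^\dag\hat\phi$, summation and Lemma~\ref{lem:purity} give
\begin{equation}
\label{eq:mixed}
\|Z\|^4\leq q^{-2n}\Bigl\|\sum_yR_y^\dag\rho R_y\Bigr\|_2^2\,\Bigl\|\sum_xR_x^\dag\rho'R_x\Bigr\|_2^2\leq10^{2n}\|\rho\|_2\|\rho'\|_2 .
\end{equation}

Put $\tau=10^{-10n}$. Write $\eta=\eta_>+\eta_\leq$, separating the Schmidt coefficients larger than $\tau$ from the others, across the cut between the first $n_1$ and the last $n_2$ uses. Do the same for $\phi$. Then
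\[
Z(\eta,\phi)=Z(\eta_\leq,\phi)+Z(\eta_>,\phi_\leq)+Z(\eta_>,\phi_>).
\]
In the first two terms, $\|\rho\|_2\leq\tau$ or $\|\rho'\|_2\leq\tau$, so each has norm at most $10^{n/2}\tau^{1/4}=10^{-2n}$ by Eq.~(\ref{eq:mixed}). For unit vectors that are products across the cut, $Z$ is a tensor product, of norm at most $\epsilon^n$ by Lemma~\ref{lem:pure} and the invariance of $\nu$ under adjoints. The Schmidt coefficients of $\eta_>$ sum to at most $1/\tau$, as do those of $\phi_>$. Hence the third term has norm at most $\tau^{-2}\epsilon^n=10^{-2n}$. Finally, $3\cdot10^{-2n}\leq4^{-n}$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:xor}]
Let $\tilde T$ be $T$ tensored with an identity wire of dimension $q^3$ from Helen to Alice. Alice's input and output now both have dimension $q^5$, and Helen's both have dimension $q^4$, so we may identify them. Give Alice one more qubit and set
\begin{equation}
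M:=\ket1\bra0\ox\tilde T+\ket0\bra1\ox\tilde T^\dag .
\end{equation}
This is a Hermitian unitary. Each of the $2^n$ terms of $M^{\ox n}$ is an operator as in Lemma~\ref{lem:mixed}, tensored with wires. Thus $\nu(M^{\ox n})\leq2^n4^{-n}$.
\end{pf}

\subsection{Almost uniform seeds}

\begin{theorem}
\label{thm:seed}
For every integer $t\geq1$ and every $0<\delta\leq1$ there is a projective measurement $\{\Pi_s\}_{s\in\{0,1\}^t}$ on $A_0\ox E_0$, with $|A_0|=|E_0|\leq(2^t/\delta)^{O(1)}$, such that the following holds for all $n$. Let $\alpha$ be a state on $A_0^n$ and an auxiliary system of Alice, and $\eta$ a state on $E_0^n$ and an auxiliary system of Helen. Then, for all $s^n$ and all $\Lambda,\Lambda'\geq0$ on the respective auxiliary systems,
\begin{equation}
\label{eq:dom}
\Tr\bigl[(\Pi_{s^n}\ox\Lambda\ox\Lambda')(\alpha\ox\eta)\bigr]\leq(1+\delta)^n\,2^{-tn}\,\Tr[\Lambda\alpha]\,\Tr[\Lambda'\eta].
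\end{equation}
\end{theorem}

\begin{pf}
Let $w=O(t+\log(1/\delta))$ satisfy $2^t(3/4)^w\leq\delta$. For a uniformly random linear map $\Gamma:\F_2^t\to\F_2^w$ and $v\neq0$ we have $\EE\,2^{-|\Gamma v|}=(3/4)^w$, where $|\cdot|$ is the Hamming weight. We can therefore fix $\Gamma$ with $\sum_v2^{-|\Gamma v|}\leq1+\delta$.

On $w$ copies of the system of Theorem~\ref{thm:xor}, the operators $M_v=\bigotimes_iM^{(\Gamma v)_i}$ form a representation of $\F_2^t$. Hence $\Pi_s=2^{-t}\sum_v(-1)^{s\cdot v}M_v$ are orthogonal projectors that sum to $\1$. We pad Helen's system to make the dimensions equal. By Theorem~\ref{thm:xor},
\[
\nu(\Pi_{s^n})\leq\Bigl(2^{-t}\sum_v2^{-|\Gamma v|}\Bigr)^n\leq(1+\delta)^n2^{-tn}.
\]
Tracing the auxiliary systems out of $\Lambda\alpha$ and $\Lambda'\eta$ leaves positive operators on $A_0^n$ and $E_0^n$, and Eq.~(\ref{eq:dom}) follows.
\end{pf}

We call $s$ the \emph{seed}. Eq.~(\ref{eq:dom}) says that any outcome of seed-dependent local measurements is at most $(1+\delta)^n$ times as likely as it would be with \emph{ideal} seeds, that is, uniform seeds independent of the input.

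\section{Conferencing sender and helper}

In this Section we use the seed to scramble Bob's output. If the inputs may be larger than $B$, the seed can serve directly as a one-time pad. For equal dimensions it has to be short, and we use it to extract a long key from Helen's input.

\subsection{The conferencing capacity can be arbitrarily small}

\begin{theorem}
\label{thm:small}
For every integer $b\geq2$ and every $0<\epsilon\leq1$ there is a gate with $|B|=b$ and $|A|,|E|\leq(b/\epsilon)^{O(1)}$ such that, for all $n$ and all product inputs, Bob's output satisfies $\rho^{B^n}\leq2^{\epsilon n}\,\1/b^n$. In particular, $\conf\leq\epsilon$.
\end{theorem}

\begin{pf}
Apply Theorem~\ref{thm:seed} with $\delta=\epsilon/3$ and $t=\lceil\log(b^2/\delta)\rceil$. Assign to each seed one of the $b^2$ shift-and-phase operators $O_s$ on $\CC^b$, using each at most $\lceil2^t/b^2\rceil\leq(1+\delta)2^t/b^2$ times. Take $A=A_0B$, $E=E_0$, $F=A_0E_0$ and $U=\sum_s\Pi_s\ox O_s$. By Eq.~(\ref{eq:dom}),
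\[
\rho^{B^n}\leq(1+\delta)^n2^{-tn}\sum_{s^n}O_{s^n}\alpha^{B^n}O_{s^n}^\dag\leq(1+\delta)^{2n}\,\1/b^n .
\]
Since $2\log(1+\delta)\leq\epsilon$, the claims follow, the last one from Eq.~(\ref{eq:smin}).
\end{pf}

\begin{remark}
It is proved in~\cite{KMWY16} that $\conf$ is at least an inverse polynomial in $|A||E|$ when $|B|\geq2$. Theorem~\ref{thm:small} shows that this is the true order of the worst case, up to the exponent.
\end{remark}

\subsection{Equal dimensions}

\begin{lemma}[Adamczak/Lata{\l}a/Pucha{\l}a/\.Zyczkowski~{\cite[Thm.~16]{ALPZ}}]
\label{lem:alpz}
For all sufficiently large $N$ and all $\ell\geq2$ there are $\ell$ orthonormal bases of $\CC^N$ such that, for every pure state, the average of the $\ell$ outcome entropies is at least $(1-1/\ell)\log N-O(1)$.
\end{lemma}

From here to the end of Section~V, $k$ is a large integer and
\begin{equation}
N=7^k,\qquad t=\lceil2\log k\rceil,\qquad\delta=k^{-2}.
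\end{equation}
Alice and Helen have data registers $A_1,E_1\cong\CC^N$, with bases labelled by $\F_N$. Let $\{V_s^\dag\ket y\}_y$, for $s\in\{0,1\}^t$, be bases as in Lemma~\ref{lem:alpz}. By concavity of the entropy, the measurement with effects
\[
\Lambda_y=2^{-t}\sum_sV_s^\dag\proj yV_s
\]
has outcome entropy at least $\log N-c_1$ on every state, with $c_1$ absolute. For a state $\sigma$ on $E_1^n$ we write $p_\sigma(y^n)=\Tr[\Lambda_{y^n}\sigma]$. With $W_y=W(y,y^2)$ over $\F_N$, define the unitaries
\begin{equation}
G_s:=\sum_{y\in\F_N}W_y^{A_1}\ox\bigl(\proj yV_s\bigr)^{E_1}.
\end{equation}
Once $E_1$ is discarded, $G_s$ amounts to measuring Helen's data in basis $s$ and encrypting Alice's data with the outcome. The next lemma says that this still works if the seeds are only close to ideal.

\begin{lemma}
\label{lem:scramble}
Let $\omega$ be a state of $A_1^n$ and a classical string $Y^n\in\F_N^n$, and let $\Delta=D(\omega\|\alpha\ox p_\sigma)$ for some states $\alpha$ and $\sigma$. Let $\rho$ be the state of $A_1^n$ after applying $W_{Y^n}$ and discarding $Y^n$. Then
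\begin{equation}
\label{eq:scramble}
n\log N-S(\rho)\leq(2c_1+3)n+2\Delta+2\sqrt{n\Delta}\,\log N .
\end{equation}
If $\Delta\leq2\delta n$, the right hand side is at most $c_2n$, where $c_2:=2c_1+15$.
\end{lemma}

\begin{pf}
Let $p$ be the law of $Y^n$ under $\omega$. Both $I(A_1^n:Y^n)_\omega$ and $D(p\|p_\sigma)$ are at most $\Delta$. Let $\Delta_j$ be the $p$-average of the relative entropy between the conditional laws of $Y_j$ given $Y^{j-1}$ under $p$ and under $p_\sigma$. By the chain rule, $\sum_j\Delta_j\leq\Delta$.

Under $p_\sigma$, each such conditional law is the outcome distribution of $\{\Lambda_y\}$ on some state, so its entropy is at least $\log N-c_1$. Two laws on $N$ points at total variation distance $v$ differ in entropy by at most $v\log N+1$. By Pinsker's and Jensen's inequalities,
\[
H(Y^n)\geq\sum_j\bigl(\log N-c_1-1-\sqrt{\Delta_j}\log N\bigr)\geq n(\log N-c_1-1)-\sqrt{n\Delta}\log N .
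\]
Let $\tau=N^{-n}\sum_{y^n}W_{y^n}\omega^{A_1^n}W_{y^n}^\dag$ be the output for an independent uniform key. By data processing,
\[
D(\rho\|\tau)\leq I(A_1^n:Y^n)_\omega+n\log N-H(Y^n)\leq\Delta+(c_1+1)n+\sqrt{n\Delta}\log N .
\]
The inequality $D(\rho\,\|\,\tau^2/\Tr\tau^2)\geq0$ rearranges to $S(\rho)\geq-\log\Tr\tau^2-2D(\rho\|\tau)$, and $\Tr\tau^2\leq(2/N)^n$ by Lemma~\ref{lem:purity}. This gives Eq.~(\ref{eq:scramble}). The last claim follows from $4\delta\leq4$ and $2\sqrt{2\delta}\log N=2\sqrt2\log7<8$.
\end{pf}

Let $\{\Pi_s\}$ be the measurement of Theorem~\ref{thm:seed} for the above $t$ and $\delta$. Our gate is
\begin{equation}
\label{eq:U}
U:=\sum_s\Pi_s^{A_0E_0}\ox G_s^{A_1E_1},\qquad A=B=A_0A_1,\quad E=F=E_0E_1 .
\end{equation}

\begin{theorem}
\label{thm:main}
For infinitely many $d$, Eq.~(\ref{eq:U}) defines a gate with $|A|=|E|=|B|=|F|=d$ such that
\begin{equation}
S_{\min}(U^{\ox n})\geq n\bigl(\log d-O(\log\log d)\bigr)\qquad\text{for all }n.
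\end{equation}
Consequently, $\conf(U)=\conf(\bar U)=O(\log\log d)$.
\end{theorem}

\begin{pf}
We have $d=|A_0|N$ and $\log|A_0|=O(\log k)=O(\log\log d)$. Fix a product input $\alpha\ox\eta$. The output on $A_1^n$ arises by measuring the seeds $s^n$, measuring $E_1^n$ in the bases $s^n$ with outcome $Y^n$, and applying $W_{Y^n}$. Let $\omega$ be the state of $A_1^nY^n$ before the last step, and let $\sigma=\eta^{E_1^n}$. Summing Eq.~(\ref{eq:dom}) over $s^n$, with $\Lambda'=V_{s^n}^\dag\proj{y^n}V_{s^n}$ and arbitrary $\Lambda$, gives
\[
\omega\leq(1+\delta)^n\,\alpha^{A_1^n}\ox p_\sigma .
\]
By operator monotonicity of the logarithm, $\Delta\leq n\log(1+\delta)\leq2\delta n$. Lemma~\ref{lem:scramble} shows that the output on $A_1^n$ has entropy at least $n(\log N-c_2)$. The Araki--Lieb inequality then gives $S(B^n)\geq n(\log d-2\log|A_0|-c_2)$, and Eq.~(\ref{eq:smin}) completes the proof.
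\end{pf}

\begin{remark}
If $A_0$ is handed to $F$ instead of Bob, the same proof gives a gate with $|A|=|E|=d$ and $|B|\geq d/(\log d)^{O(1)}$ whose conferencing capacity is at most the absolute constant $c_2$.
\end{remark}

\subsection{Super-additivity}

The noise just constructed disappears when the gate is used together with its conjugate. For conferencing encoders this is true of every gate. The proof starts from the maximally entangled inputs used in~\cite{KMWY16}, and encodes the message in the way the uses are paired.

\begin{theorem}
\label{thm:pair}
Every gate $V$ satisfies $\conf(V\ox\bar V)=2\log|B|$. In particular, a gate with real entries in product bases has $\conf=\log|B|$. For the gates of Theorem~\ref{thm:main}, moreover,
\begin{equation}
C_H^A(U\ox\bar U)\geq2\log d-O(\log\log d),\qquad Q_H(U\ox\bar U)\geq\log d-O(\log\log d).
\end{equation}
\end{theorem}

\begin{pf}
Write $\ket\Phi$ for the standard maximally entangled state of a system and its copy, and $b=|B|$. By unitarity, $V\ox\bar V$ maps $\ket\Phi^{AA}\ket\Phi^{EE}$ to $\ket\Phi^{BB}\ket\Phi^{FF}$. Given a permutation $\pi$ of $n$ letters, Alice and Helen use these inputs on the $j$-th copy of $V$ and the $\pi(j)$-th copy of $\bar V$, for every $j$. Bob receives a pure state $\ket{\Phi_\pi}$, and $\langle\Phi_\pi|\Phi_{\pi'}\rangle=b^{c(\pi^{-1}\pi')-n}$, where $c$ counts cycles. For uniform $\pi$, the average output has purity
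\[
\frac{b^{-2n}}{n!}\sum_\pi b^{2c(\pi)}=b^{-2n}\binom{n+b^2-1}{n}\leq b^{-2n}(n+1)^{b^2}.
\]
So the mutual information is at least $2n\log b-b^2\log(n+1)$, which proves the first claim. The second follows from $\conf(V\ox V)=2\conf(V)$.

For $U\ox\bar U$, let Helen input $\ket\Phi^{E_0E_0}\ket\Phi^{E_1E_1}$ and let Alice input $\ket\Phi^{A_0A_0}$. The two seeds then agree. Since $V_s\ox\bar V_s$ fixes $\ket\Phi$, the two keys agree and are uniform. The channel on Alice's two data registers is therefore
\[
\rho\mapsto\frac1N\sum_y(W_y\ox\bar W_y)\,\rho\,(W_y\ox\bar W_y)^\dag .
\]
It fixes each of the $N^2$ Bell states, so it carries $2\log N$ bits without error. It is unital and has $N$ Kraus operators, so its coherent information at the maximally mixed input is at least $2\log N-\log N$.
\end{pf}

\section{Passive versus conferencing helpers}

We now modify the gate so that it scrambles only when the data of Alice and Helen differ. Conferencing encoders can always agree, whereas a passive party would have to guess the message. Equality is tested by short polynomial fingerprints. The evaluation point is part of the seed, so that neither party can arrange many collisions.

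\begin{theorem}
\label{thm:sep}
For infinitely many $d$ there is a gate $U'$ with $|A|=|E|=|B|=|F|=d$ such that
\begin{equation}
C_H^A(U')+C_A^H(U')=O(\log\log d),\qquad\conf(U')\geq\log d-O(\log\log d).
\end{equation}
The latter rate is achieved without error in a single use.
\end{theorem}

\begin{pf}
Apply Theorem~\ref{thm:seed} with $2t$ and $\delta$, and write the seed as $(u,s)$ with $u,s\in\{0,1\}^t$. Add tag registers $A_2,E_2$ with bases labelled by $\F_{7^t}$. Regard $u$ as an element of $\F_7^t\cong\F_{7^t}$, and $x\in\F_N$ as a vector $(x_1,\dots,x_k)\in\F_7^k$. On the data and tag of one party define the permutation
\[
K_u\ket x\ket a=\ket x\,\Bigl|a+\sum_{i=1}^kx_iu^i\Bigr\rangle .
\]
With $\Pi_==\sum_a\proj{aa}^{A_2E_2}$, set $A=B=A_0A_1A_2$, $E=F=E_0E_1E_2$ and
\begin{equation}
U':=\sum_{u,s}\Pi_{u,s}\ox\bigl[\Pi_=\ox\1+(\1-\Pi_=)\ox G_s\bigr]\bigl(K_u^{A_1A_2}\ox K_u^{E_1E_2}\bigr).
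\end{equation}
Here $\log|A_0A_2|=O(t)=O(\log\log d)$. If both parties input $\ket x\ket0$, the tags agree for every seed and Bob finds $\ket x$ in $A_1$. Hence $\conf(U')\geq\log N$.

For the upper bound, fix $n$ and an ensemble in which the state of one party does not depend on the message. Discarding $A_0^nA_2^n$ lowers $I(X:B^n)$ by at most $2n\log|A_0A_2|=O(nt)$. The remaining output $A_1^n$ can be produced as follows.
\begin{enumerate}
\item Measure the seeds, apply $K_{u^n}$ on both sides, and measure all tags. Let $z$ consist of $u^n$ and the tags, so that $H(z)=O(nt)$. Let $J$ be the set of uses in which the tags agree.
\item On $J$, measure Helen's data in the computational basis, with outcome $x'_J$. Put $w=(z,x'_J)$.
\item On $J^c$, measure Helen's data in the bases $s_j$, with outcome $Y_{J^c}$, and apply $W_{Y_{J^c}}$ to Alice's data.
\end{enumerate}
Write $B_J$ and $B_{J^c}$ for the two parts of the output $A_1^n$. By the chain rule,
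\begin{equation}
\label{eq:three}
I(X:A_1^n)\leq I(X:w)+I(X:B_{J^c}|w)+2S(B_J|w).
\end{equation}

We begin with the middle term. Fix the message. Let $p(w)$ be the law of $w$, and $\omega_w$ the conditional state of $Y_{J^c}$ and Alice's data on $J^c$, just before $W_{Y_{J^c}}$ is applied. Given $u^n$, each value of $w$ corresponds to a product of two local projectors that do not involve $s^n$. With ideal seeds, $w$ would therefore have some law $p_0$, and the conditional state would have the form $\alpha_w\ox p_{\sigma_w}$. Eq.~(\ref{eq:dom}) gives
\[
p(w)\,\omega_w\leq(1+\delta)^n\,p_0(w)\,\alpha_w\ox p_{\sigma_w}.
\]
Consequently,
\[
\sum_wp(w)\,D(\omega_w\|\alpha_w\ox p_{\sigma_w})\leq n\log(1+\delta)-D(p\|p_0)\leq2\delta n .
\]
Apply Eq.~(\ref{eq:scramble}) to the $|J^c|\leq n$ uses in $J^c$, and average using the concavity of its right hand side in $\Delta$. This yields $S(B_{J^c}|w,X)\geq\EE|J^c|\log N-c_2n$, and so $I(X:B_{J^c}|w)\leq c_2n$.

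For the other two terms, let $x_J$ be the result of measuring $B_J$ in the computational basis, so that $S(B_J|w)\leq H(x_J|w)$. Since $K_u$ permutes basis vectors, the joint law of $(X,z,x_J,x'_J)$ is the same as if all data and tags had been measured in the computational basis at the start. Consider that experiment, with data $x^n$ for Alice and $x'^n$ for Helen. Let $\kappa$ be the number of $j\in J$ in which their data differ.

For different data and any initial tags, the difference of the final tags is a non-zero polynomial in $u$ of degree at most $k$. With ideal seeds it vanishes with probability at most $k2^{-t}\leq1/k$, independently in each use. By Eq.~(\ref{eq:dom}), $\EE\,2^\kappa\leq(1+\delta)^n(1+1/k)^n$, whence $\EE\kappa\leq3n/k$. Given $z$, either of $x_J$ and $x'_J$ is specified from the other by the positions and values of the differences. Thus
\[
H(x_J|x'_J,z),\ H(x'_J|x_J,z)\ \leq\ n+\EE\kappa\,\log N\ \leq\ 10n .
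\]
In particular, $S(B_J|w)\leq10n$.

If Helen is passive, $x'^n$ is independent of $X$, and $w$ is a function of $(z,x'^n)$, so $I(X:w)\leq H(z)$. If Alice is passive, $x^n$ is independent of $X$, so $I(X:w)\leq H(z)+H(x'_J|x_J,z)$. In both cases the right hand side of Eq.~(\ref{eq:three}) is $O(nt)$. Lemma~\ref{lem:capacities} now gives the claim.
\end{pf}

\section{Conclusions}

Control of both inputs of a unitary, with free classical communication and unlimited entanglement across uses, does not guarantee any fixed fraction of $\log d$. The obstruction is necessarily complex: real gates are noiseless for conferencing encoders, and so is every gate used together with its conjugate. As a result, the regularized passive and conferencing capacities are both non-additive by almost their whole range. The gap between these two capacities can be almost $\log d$ as well, whichever party is passive.

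The constants in our construction are very large, and we have not tried to optimize them. We do not know whether $O(\log\log d)$ can be replaced by $O(1)$ when all four dimensions are equal, nor the least $d$ for which some gate has $\conf<\log d$. Our proof relies on algebraic structure, and the conferencing capacity of a Haar random unitary remains undetermined.

\appendices
\section{Weyl operators along an affine subspace}

Here we prove Lemma~\ref{lem:coset}. The commutation phases of the $R_x$ lead to the six-linear form $\sum_j\tr(h_{1j}\cdots h_{6j})$ on $L$, and we must show that this form is far from zero. If half of the coordinates carried a minus sign, as they would for $T\ox\bar T$, the form would vanish on a subspace of half the dimension. With equal signs, two coordinates cannot cancel when $-1$ is not a square, and the threshold drops from one half to one third.

\begin{lemma}[Horn/Rado~\cite{Horn,Rado}]
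\label{lem:rado}
A finite family of vectors can be partitioned into $\ell$ linearly independent subfamilies if and only if $|Y|\leq\ell\rk Y$ for every subfamily $Y$.
\end{lemma}

The \emph{subrank} of a tensor in $V^{\ox6}$ is the largest $\ell$ such that linear maps $\lambda_1,\dots,\lambda_6:V\to\F^\ell$, one on each factor, take it to $\sum_{i=1}^\ell e_i^{\ox6}$. It does not increase when $V$ is replaced by a quotient.

\begin{lemma}
\label{lem:subrank}
Let $-1$ be a non-square in the field $\F$, and let $v_1,\dots,v_m$ span an $\F$-vector space of dimension $k$. Then the subrank $\ell$ of $\sum_jv_j^{\ox6}$ satisfies $k\leq2\ell+m/3$.
\end{lemma}

\begin{pf}
Write $\rk(Y|J)$ for the rank of $Y$ modulo the span of $J$. Call a family \emph{sparse} if $|Y|<3\rk Y$ for every non-empty subfamily. Any family can be \emph{thinned} as follows: among the subfamilies maximizing $|Y|-3\rk Y$ take a largest one, remove it, and factor out its span. The result is sparse, and the dimension factored out is at most a third of the number of vectors removed.

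A sparse family contains no zero vector, and its classes of parallel vectors have one or two members. A class $\{v,av\}$ contributes $(1+a^6)v^{\ox6}\neq0$. So the tensor of the family is $\sum_{j\in I}c_jv_j^{\ox6}$, with $I$ a set of class representatives and all $c_j\neq0$. Let $J\subseteq I$ be maximal among the independent sets satisfying
\begin{equation}
\label{eq:admissible}
|Y|\leq6\rk(Y|J)\qquad\text{for all }Y\subseteq I\setminus J .
\end{equation}
The empty set qualifies, by sparsity. By Lemma~\ref{lem:rado}, $I\setminus J$ splits into six sets $I_1,\dots,I_6$, each independent modulo $J$. Let $\lambda_a$ send the vectors of $J$ to the standard basis and those of $I_a$ to zero. These maps take the tensor to $\sum_{j\in J}c_je_j^{\ox6}$. Hence $|J|$ is at most the subrank.

A \emph{round} consists of factoring out the span of $J$ and then thinning the whole family. We claim that every parallel class after a round contains at least two of the previous classes. Let $j\in I$ survive the round. Then $J\cup\{j\}$ is independent, so by maximality there is $Y\subseteq I\setminus J$ with $j\in Y$ and
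\[
|Y|-1>6\bigl(\rk(Y|J)-1\bigr).
\]
Split $Y$ into its removed part $Y_0$ and its surviving part $Y_1\ni j$, and let $\varrho\geq1$ be the rank of $Y_1$ after the round. By Eq.~(\ref{eq:admissible}), $\rk(Y|J)\geq\rk(Y_0|J)+\varrho\geq|Y_0|/6+\varrho$. Therefore $|Y_1|-1>6(\varrho-1)$, while $|Y_1|<3\varrho$ by sparsity. This forces $\varrho=1$ and $|Y_1|\geq2$, which proves the claim.

Now thin the original family and perform two rounds. Every remaining class would have at least four members, so the final family, being sparse, is empty. The thinnings factor out at most $m/3$ dimensions in total, and the two sets $J$ at most $2\ell$.
\end{pf}

Next we pass from subrank over $\F_q$ to a probability over $\F_7$. The argument is an elementary version of the comparison of subrank with geometric rank in~\cite{KMZ}.

\begin{lemma}
\label{lem:bias}
Let $q$ and $L$ be as in Lemma~\ref{lem:coset}, and let $\beta(h_1,\dots,h_6)=\sum_{j=1}^{2n}\tr(h_{1j}\cdots h_{6j})$. For independent uniform $h_1,\dots,h_5\in L$, the linear form $\beta(h_1,\dots,h_5,\cdot)$ vanishes on $L$ with probability at most $(5/7)^{rn/6}$.
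\end{lemma}

\begin{pf}
Put $k=rn$, and choose a basis to identify $L$ with $\F_7^k\subseteq\F_q^k$. For $1\leq j\leq2n$ and $0\leq i<r$, the map that sends $h\in L$ to the $7^i$-th power of its $j$-th coordinate in $\F_q^{2n}$ is $\F_7$-linear. It extends to an $\F_q$-linear form $v_{ji}$ on $\F_q^k$. These $2rn$ forms span the dual of $\F_q^k$, because every $\F_7$-linear functional on $L$ is the trace of a linear combination of coordinates. Also, $\beta$ extends to $\F_q^k$ as $\sum_{j,i}v_{ji}^{\ox6}$.

By Lemma~\ref{lem:subrank}, this tensor has subrank $\ell\geq rn/6$ over $\F_q$. Dually, there are linear maps $\mu_a:\F_q^\ell\to\F_q^k$ with $\beta(\mu_1u_1,\dots,\mu_6u_6)=\sum_iu_{1i}\cdots u_{6i}$. The set $\mathcal Z\subseteq\F_7^{5k}$ that we have to count consists of common zeros of the $\ell$ homogeneous quintics
\[
f_i=\beta(h_1,\dots,h_5,\mu_6e_i).
\]
Choose linear coordinates $(u,w)\in\F_q^\ell\times\F_q^{5k-\ell}$ on $\F_q^{5k}$ in which $(u,0)$ is the point $(\mu_1u,\dots,\mu_5u)$. Then $f_i$ is $u_i^5$ plus monomials of degree $5$ and lower degree in $u$. Furthermore, on $\F_7^{5k}$ each $w_i^7$ coincides with a linear form, since the Frobenius map is additive and fixes $\F_7$.

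By induction on the total degree, and then on the degree in $u$, every polynomial agrees on $\mathcal Z$ with a combination of monomials in which each $u_i$ has exponent less than $5$ and each $w_i$ exponent less than $7$. All functions $\mathcal Z\to\F_q$ are polynomial, so $|\mathcal Z|\leq5^\ell7^{5k-\ell}$.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:coset}]
We first record a variant of the Lov\'asz-type bound for Pauli operators (cf.~\cite{HO22}). If unitaries $O_i$ satisfy $O_iO_j=\Omega_{ij}O_jO_i$ for a matrix of scalars $\Omega$, then
\begin{equation}
\label{eq:lovasz}
\zeta:=\sum_i|\bra\phi O_i\ket\phi|^2\leq\|\Omega\| .
\end{equation}
Indeed, let $c_i=\overline{\bra\phi O_i\ket\phi}$ and $O=\sum_ic_iO_i$. Since $O_jO_i^\dag=\Omega_{ij}O_i^\dag O_j$,
\[
\zeta^2=|\bra\phi O\ket\phi|^2\leq\bra\phi OO^\dag\ket\phi=\sum_{i,j}\Omega_{ij}\langle c_iO_i\phi|c_jO_j\phi\rangle\leq\|\Omega\|\,\zeta .
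\]

By Eq.~(\ref{eq:weyl}), $R_xR_y=e(f(x,y))R_yR_x$, where
\[
f(x,y)=\sum_{j=1}^{2n}\bigl(x_j^3y_j-x_jy_j^3+x_j^4y_j^2-x_j^2y_j^4\bigr).
\]
Apply Eq.~(\ref{eq:lovasz}) to the operators $R_xR_{x'}^\dag$ with $(x,x')\in K\times K'$. Their commutation matrix is
\[
\Omega_{(x,x'),(y,y')}=e\bigl(f(x,y)-f(x',y)-f(x,y')+f(x',y')\bigr).
\]
For fixed $x'$ and $y'$, the corresponding block equals $\Theta=[e(f(x,y))]_{x,y\in K}$, up to phases on rows and columns. Hence $\|\Omega\|\leq q^n\|\Theta\|$.

Let $\partial^x_h$ and $\partial^y_h$ be the finite differences in $x$ and $y$ with step $h$. Averaging over $x,y\in K$ and $h_a\in L$,
\[
\bigl(q^{-n}\|\Theta\|\bigr)^4\leq q^{-4n}\Tr(\Theta\Theta^\dag)^2=\EE\,e\bigl(\partial^x_{h_1}\partial^y_{h_5}f\bigr).
\]
Four applications of the Cauchy--Schwarz inequality, three in $x$ and one in $y$, give
\[
\bigl(q^{-n}\|\Theta\|\bigr)^{64}\leq\EE\,e\bigl(\partial^x_{h_1}\partial^x_{h_2}\partial^x_{h_3}\partial^x_{h_4}\partial^y_{h_5}\partial^y_{h_6}f\bigr)
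=\EE\,e\Bigl(48\sum_jh_{1j}\cdots h_{6j}\Bigr),
\]
since only the terms $x_j^4y_j^2$ survive. As $48\neq0$ in $\F_7$, averaging over $h_6$ turns the right hand side into the probability in Lemma~\ref{lem:bias}. Thus $\|\Theta\|\leq q^n(5/7)^{rn/384}$, and the lemma follows.
\end{pf}

\end{document}
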